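# The Efficiency Loss of a Strategy-Proof Non-Profit Utility Is Θ(1/N), Even with Indivisible Blocks and No Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-profit utility needs prices to ration energy, but whatever it collects beyond its cost is lost to its customers. We determine the order of the smallest possible loss when truthful reporting must be a dominant strategy, participation is voluntary, and deficits are forbidden. The model has one period, $N$ users with quasi-linear preferences and private concave valuations, and a known convex, superlinear generation cost, which may include a capacity limit. Energy may be divisible or sold in indivisible blocks.

For every such cost we construct a deterministic mechanism that leaves the users at least $1-\kappa/N$ of the optimal surplus at every profile, counting unreturned money as lost. Here $\kappa$ is a large absolute constant. The order is optimal in the worst case over costs: under a suitable capacity limit, even a randomized mechanism can be made to lose $1/(100N)$ when $N\ge8$. For indivisible goods in arbitrary supply, the best deterministic guarantee we know of was 80% as $N\to\infty$, and it assumed that each user wants one unit.

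## 1. Introduction

An electric cooperative is judged by the surplus of its customers. If it charges the average cost, they consume too much. If it charges the marginal cost, it earns a profit that it has to hand back, and the prospect of the refund distorts their behavior.

Barreto, Mojica-Nava and Quijano [1] study this conflict. They show that average cost pricing can dissipate almost all the surplus. They also propose Clarke-type incentives whose Nash equilibrium has the optimal demand, and prove that none of these incentives balances the budget. This raises the question of how much of the optimal surplus a utility without outside funds can actually deliver.

We answer it for dominant strategies, so the answer does not depend on what users know about each other or on how an equilibrium is reached. We make no large-market assumption: one user may want the whole supply, and one user may change the clearing price by any factor.

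### 1.1. Literature Review

Moulin [2] characterizes the demand-based tariffs whose Nash equilibria are efficient. For totally monotone costs, his residual tariff wastes at most $2/\log N$ of the surplus, but its asymptotic guarantees fail for non-smooth costs. Egozcue [3] proves that participation in this tariff is voluntary for all power costs. Serial cost sharing [4] is balanced and strategy-proof, but for quadratic costs it guarantees only a fraction $\Theta(1/\log N)$ of the surplus [5].

A second line of work keeps the optimal allocation and refunds part of the Clarke revenue [6, 7]. Guo and Conitzer [8] and Moulin [9] find the best refunds for identical units. These work very well when units are few, but with voluntary participation their guarantee falls to zero at $N-1$ units. Divisible goods are considered in [10], and production with unit demands in [11].

A third line gives up the optimal allocation. Excluding a random user, who receives the revenue raised from the others, retains $1-1/N$ of the surplus in expectation [12, 13]. The lottery may disconnect the user who needs energy most, and then loses nearly everything. Guo and Conitzer [14] also study discarding units and splitting the market into groups. De Clippel et al. [15] give a deterministic mechanism for unit demands that guarantees 80% as $N\to\infty$.

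We borrow three ideas. Accounting for payments one price level at a time comes from Ausubel's auction [16]. Withholding supply to make refunds easier comes from [14, 15]. Replacing a missing report by a resampled one comes from [17]. The closest analysis is Guo's [18], which studies this resampling through its characteristic function and obtains loss $O(1/\log\log N)$ for a public project, without participation constraints.

### 1.2. Contributions

For one period, concave valuations and a convex superlinear cost, we prove the following.

- A deterministic, strategy-proof, individually rational mechanism without deficit loses only a fraction $O(1/N)$ of the optimal surplus (Theorem 2). The bound is uniform over costs and valuations, and holds for divisible energy and for indivisible blocks.
- Under a suitable capacity limit, every mechanism with these incentive and budget properties loses $\Omega(1/N)$ at some profile, even if it uses lotteries (Theorem 1).

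In particular, these results settle the order of the worst-case loss in multi-unit auctions with non-increasing marginal values and any number of units.

Our mechanism differs from that of [1] in asking users for their demand curves. It may also retain a fraction $O(1/N)$ of the optimal surplus, which we count as part of the loss.

### 1.3. Organization of the Paper

Section 2 presents the model and the lower bound, Section 3 the mechanism, and Section 4 the conclusions. The proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Vectors are bold and are compared coordinatewise. We write $\|\cdot\|$ for the $L^1$-norm, $\mathbf q_{-i}$ for $\mathbf q$ without its $i$th entry, and $x_+=\max\{x,0\}$. A dot denotes a right derivative.

| Symbol | Description |
|---|---|
| $X$ | Admissible quantities, $\mathbb R_{\ge0}$ or $\mathbb Z_{\ge0}$ |
| $q_i,\ t_i,\ U_i$ | Consumption, payment and surplus of user $i$ |
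| $v_i,\ d_i$ | Valuation and demand curve |
| $C,\ S$ | Generation cost and supply curve |
| $\boldsymbol\mu,\ W^*$ | Optimal allocation and optimal surplus |
| $u_s$ | Level rule for supply $s$ |

### 2.2. Model of the Electricity System

User $i\in\{1,\dots,N\}$ consumes $q_i\in X$, pays $t_i\in\mathbb R$, and obtains the surplus $U_i=v_i(q_i)-t_i$. The utility knows $C$ but not the valuations.

**Assumption A.**

1. Each $v_i:X\to\mathbb R_{\ge0}$ is continuous, concave and non-decreasing, with $v_i(0)=0$.
2. The cost $C:X\to[0,\infty]$ is convex and lower semicontinuous, with $C(0)=0$ and $C(g)/g\to\infty$ as $g\to\infty$.

Infinite values of $C$ express a capacity limit. When $X=\mathbb Z_{\ge0}$, we extend $v_i$ and $C$ by linear interpolation. The optimal surplus is

$$W^*=\max_{\mathbf q\in X^N}\ \sum_i v_i(q_i)-C(\|\mathbf q\|).$$

For a price $p\ge0$, let $d_i(p)$ be the length of $\{q:\dot v_i(q)>p\}$, and let $S(p)$ be the length of $\{g:\dot C(g)\le p\}$. Both curves are right-continuous. The demand $d_i$ is non-increasing with values in $X\cup\{\infty\}$, and the supply $S$ is non-decreasing with values in $X$. Put $D=\sum_i d_i$. By Tonelli's theorem,

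$$v_i(q)=\int_0^\infty\min\{q,d_i(p)\}\,dp,\qquad C(g)=\int_0^\infty(g-S(p))_+\,dp. \tag{1}$$

Since $v_i(1)<\infty$, the curve $D$ tends to zero and is integrable near infinity. Hence $\min\{D,S\}$ is integrable.

### 2.3. System with Strategic Users

**Definition 1.** A deterministic mechanism maps reported valuations to consumptions and payments.

- It is *strategy-proof* if a truthful report maximizes each user's surplus, whatever the others report.
- It is *individually rational* if $U_i\ge0$ for every truthful user.
- It has *no deficit* if $\sum_i t_i\ge C(\|\mathbf q\|)$ at every profile.

For randomized mechanisms we require these properties only in expectation.

As in [1], efficiency is measured by the customer surplus $\sum_iU_i$. The following known example [8, 9] shows why the optimal allocation must sometimes be abandoned.

**Example 1.** Let $N-1$ units be available at no cost, and let $v_i(q)=\theta_i\min\{q,1\}$. Suppose that a mechanism has the three properties and always allocates optimally.

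Take $\theta_j=0$ and all other values equal to $1$. Each other user would be served with any positive report, so her surplus is at least $1$. Nothing is left for $j$. User $j$ stays unserved for every $\theta_j<1$, so by continuity her surplus is still zero at $\theta_j=1$. This holds for every $j$. Thus, when all values equal $1$, the customers obtain nothing, although $W^*=N-1$.

Some loss remains even if the allocation is unrestricted.

**Theorem 1.** *Let $N\ge8$, and let $C$ be zero up to $\lfloor3N/4\rfloor$ and infinite beyond. For either choice of $X$, every strategy-proof, individually rational mechanism without deficit, even a randomized one, has a profile with expected customer surplus below $\big(1-\frac1{100N}\big)W^*$.*

## 3. Incentives-Based Mechanism

Our main result attains this order without lotteries.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. For every $N$, either choice of $X$, and every cost satisfying Assumption A, there is a deterministic, strategy-proof and individually rational mechanism such that, for all valuations satisfying Assumption A,*

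$$\sum_iU_i\ge\Big(1-\frac\kappa N\Big)W^*,\qquad 0\le\sum_it_i-C(\|\mathbf q\|)\le\frac\kappa N\,W^*.$$

*Moreover, $\mathbf q\le\boldsymbol\mu$ for some optimal allocation $\boldsymbol\mu$.*

The last assertion rules out the overconsumption found in [1].

### 3.1. Construction of the Tariff

By (1), a price level with demands $\mathbf d$ and supply $s$ can contribute at most $\min\{\|\mathbf d\|,s\}$ to the surplus. We first decide how to share this amount.

**Definition 2.** A *level rule with loss $\varepsilon$* assigns to each $s\in X$ a reduced supply $s^-\in X$ and a function $u_s(y;\mathbf z)$. Here $y\in[0,\infty]$ is one user's quantity and $\mathbf z\in(X\cup\{\infty\})^{N-1}$ lists the other demands. The function is jointly Borel and symmetric in $\mathbf z$, and the following conditions hold.

- **(L0)** The map $s\mapsto s^-$ is continuous and non-decreasing on $X$, and $(1-\varepsilon)s\le s^-\le s$.
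- **(L1)** We have $u_s(0;\mathbf z)\ge0$, and $u_s$ is non-decreasing and $1$-Lipschitz in $y$.
- **(L2)** The function $u_s$ has slope $1$ in $y$ where $y+\|\mathbf z\|<s^-$, and is constant in $y$ where $y+\|\mathbf z\|\ge s$.
- **(L3)** For every $\mathbf d\in(X\cup\{\infty\})^N$,
$$(1-\varepsilon)\min\{\|\mathbf d\|,s\}\le\sum_iu_s(d_i;\mathbf d_{-i})\le\min\{\|\mathbf d\|,s^-\}.$$

Given a level rule, the utility offers user $i$ the tariff

$$T_i(q)=\int_0^\infty\Big(q-u_{S(p)}\big(q;\mathbf d_{-i}(p)\big)\Big)\,dp\ \in(-\infty,\infty]. \tag{2}$$

It depends only on the other reports, in the same way for every user. The amount $-T_i(0)\ge0$ is a dividend.

To resolve ties we use two market-clearing allocations. Write $S^-(p)=S(p)^-$. We ignore the case $S\equiv0$, in which nothing can be produced.

**Lemma 1.** *For each $\sigma\in\{S,S^-\}$, with $\varepsilon<1$, there are a price $p_\sigma$ and an allocation $\mathbf q^\sigma\in X^N$ such that*

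$$\begin{aligned}
\mathbf q^\sigma\le\mathbf d(p)\ \text{ and }\ \|\mathbf q^\sigma\|\ge\sigma(p)&\qquad\text{for }p<p_\sigma,\\
\mathbf q^\sigma\ge\mathbf d(p)\ \text{ and }\ \|\mathbf q^\sigma\|\le\sigma(p)&\qquad\text{for }p\ge p_\sigma.
\end{aligned}\tag{3}$$

*Denote them by $(p^*,\boldsymbol\mu)$ for $S$ and by $(p^-,\boldsymbol\mu^-)$ for $S^-$. They can be chosen with $p^*\le p^-$ and $\boldsymbol\mu^-\le\boldsymbol\mu$. The allocation $\boldsymbol\mu$ is optimal, and $W^*=\int_0^\infty\min\{D,S\}\,dp$.*

**The mechanism** gives user $i$ the smallest maximizer $q_i$ of $v_i-T_i$ on $[\mu_i^-,\mu_i]\cap X$, and charges her $t_i=T_i(q_i)$.

### 3.2. Mechanism's Properties

**Proposition 1.** *For a level rule with loss $\varepsilon\le1/2$, the mechanism is well defined, strategy-proof and individually rational. It has no deficit, and $\sum_iU_i\ge(1-3\varepsilon)W^*$.*

**Proposition 2.** *There is an absolute constant $\kappa_0$ such that, for $N\ge\kappa_0$ and either choice of $X$, a level rule with loss $\kappa_0/N$ exists.*

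The difficulty in Proposition 2 is that each dividend is computed with one demand missing. Summing the dividends therefore applies the operator "subtract a random demand", and this operator has to be inverted. Its Fourier multiplier $\varphi$ can vanish, for instance when half the users have equal demands and the rest have none.

We avoid the zeros in two ways. Pricing as if a random user were absent requires no inversion, but it can sell more than the supply. Pricing as if two random users were duplicated leads to the multiplier $\bar\varphi^{\,2}/\varphi$, which is Lipschitz in $\varphi$ even at zero, but it charges for energy that is not scarce. Each rule satisfies one half of (L2). We pass from the first to the second within a window of width $O(s/N)$, and then remove a small remaining deficit.

## 4. Conclusions and Future Directions

With concave valuations for one good, the smallest efficiency loss that a strategy-proof non-profit utility can guarantee for all convex superlinear costs is of order $1/N$. Lotteries and divisibility do not change this order.

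Our constant $\kappa$ is large, and we have not tried to make it practical. We leave open its best value, and whether a deterministic mechanism can reach the same order with exact budget balance. Valuations that couple several periods also need another argument, because the representation (1) is no longer available.

## 5. Appendix

### 5.1. Efficiency Loss of Every Mechanism

**Proof of Theorem 1.** Let $m=\lfloor3N/4\rfloor\le N-2$ and $\delta=1/100$, and suppose that a mechanism guarantees $(1-\delta/N)W^*$. Averaging over permutations of the users, we may assume that it is symmetric. Consider the valuations $\theta_i\min\{q,1\}$ with $\theta_i\in[0,1]$. Since $W^*\le N$ and there is no deficit, both the expected customer surplus and the expected total valuation lie in $[W^*-\delta,W^*]$.

Let a user have value $\theta$, while $k$ others have value $1$ and the rest have value $0$. Denote her expected surplus by $\pi_k(\theta)\ge0$, and the expectation of $\min\{q,1\}$ by $x_k(\theta)$. Strategy-proofness gives the envelope formula

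$$\pi_k(1)-\pi_k(0)=\int_0^1x_k(\theta)\,d\theta.$$

The bound on the total valuation gives $\theta(1-x_{m-1}(\theta))\le\delta$ and $(1-\theta)x_m(\theta)\le\delta$. With

$$\tau=\int_0^1\min\{1,\delta/\theta\}\,d\theta=\delta\big(1+\ln(1/\delta)\big)<0.06,$$

we obtain $\pi_{m-1}(1)\ge1-\tau$ and $\pi_m(1)\le\pi_m(0)+\tau$.

When exactly $k\ge m$ users have value $1$ and the rest have value $0$, the customer surplus is $k\pi_{k-1}(1)+(N-k)\pi_k(0)$, and it lies in $[m-\delta,m]$.

- The case $k=m$ gives $\pi_m(0)\le m\tau/(N-m)\le3\tau$.
- The case $k=m+2$ gives $\pi_{m+1}(0)\le\pi_{m+1}(1)\le1$.
- The case $k=m+1$ then gives $m-\delta\le4\tau(m+1)+N-m-1$.

For $N\ge8$ we have $2m+1-N-\delta\ge N/4$ and $m+1\le7N/8$. Hence $\tau\ge1/14$, a contradiction. ∎

### 5.2. Properties of the Mechanism

**Proof of Lemma 1.** Both curves $\sigma$ are non-decreasing, right-continuous and eventually positive. So $p_\sigma=\min\{p\ge0:D(p)\le\sigma(p)\}$ exists.

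Start from $\mathbf d(p_\sigma)$. If $p_\sigma>0$ and the total is below the left limit $\sigma(p_\sigma-)$, raise the coordinates in the order $1,\dots,N$, each at most to $d_i(p_\sigma-)$, until the total reaches $\sigma(p_\sigma-)$. This is possible because $D>\sigma$ below $p_\sigma$. The result lies in $X^N$ and satisfies (3).

Since $S^-\le S$, we have $p^*\le p^-$. If $p^*<p^-$, then $\boldsymbol\mu^-\le\mathbf d(p^*)\le\boldsymbol\mu$. If $p^*=p^-$, the two allocations come from the same procedure, and the target for $\boldsymbol\mu^-$ is no larger.

By (1), $\sum_iv_i(q_i)-C(\|\mathbf q\|)$ is the integral over $p$ of

$$H_p(\mathbf q)=\sum_i\min\{q_i,d_i(p)\}-(\|\mathbf q\|-S(p))_+.$$

We always have $H_p(\mathbf q)\le\min\{D(p),S(p)\}$, and (3) gives equality for $\mathbf q=\boldsymbol\mu$. ∎

**Proof of Proposition 1.** Abbreviate $u_{i,p}(q)=u_{S(p)}(q;\mathbf d_{-i}(p))$. By (L1) and (L3), the integrand in (2) is at least $-u_{i,p}(0)\ge-\min\{D,S\}$. So $T_i$ is well defined, and it is lower semicontinuous by Fatou's lemma. Hence $q_i$ exists. By (1),

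$$v_i(q)-T_i(q)=\int_0^\infty J_{i,p}(q)\,dp,\qquad J_{i,p}(q)=u_{i,p}(q)-(q-d_i(p))_+.$$

By (L1), $J_{i,p}$ is non-decreasing below $d_i(p)$ and non-increasing above it. In particular,

$$J_{i,p}(q)\le u_{i,p}(d_i(p))\qquad\text{for all }q. \tag{4}$$

**Step (i): incentives.** Every $J_{i,p}$ is non-decreasing on $[0,\mu_i^-]$. If $p<p^-$, this holds because $\mu_i^-\le d_i(p)$. If $p\ge p^-$ and $q<\mu_i^-$, then

$$q+\|\mathbf d_{-i}(p)\|<\|\boldsymbol\mu^-\|\le S^-(p),$$

so $u_{i,p}$ has slope $1$.

Likewise, every $J_{i,p}$ is non-increasing on $[\mu_i,\infty)$. If $p\ge p^*$, this holds because $\mu_i\ge d_i(p)$. If $p<p^*$ and $q\ge\mu_i$, then $q+\|\mathbf d_{-i}(p)\|\ge\|\boldsymbol\mu\|\ge S(p)$, so $u_{i,p}$ is constant.

Therefore $q_i$ maximizes $v_i-T_i$ over all of $X$. A false report only selects another point of the same tariff, so the mechanism is strategy-proof. Also $U_i\ge-T_i(0)\ge0$, and in particular $t_i$ is finite.

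**Step (ii): budget.** We claim that $H_p(\mathbf q)\ge\min\{D(p),S^-(p)\}$ for all $p$.

If $p<p^*$, then $\mathbf q\le\mathbf d(p)$ and $\|\mathbf q\|\ge\|\boldsymbol\mu^-\|\ge S^-(p)$. Hence $H_p(\mathbf q)=\min\{\|\mathbf q\|,S(p)\}\ge S^-(p)$.

If $p\ge p^*$, then $\|\mathbf q\|\le S(p)$, so $H_p(\mathbf q)\ge\sum_i\min\{\mu_i^-,d_i(p)\}$. This sum is at least $S^-(p)$ for $p<p^-$, and it equals $D(p)$ for $p\ge p^-$.

The claim, (4) and (L3) give

$$\sum_iU_i\le\int_0^\infty\min\{D,S^-\}\,dp\le\sum_iv_i(q_i)-C(\|\mathbf q\|).$$

This says that there is no deficit.

**Step (iii): surplus.** User $i$ could have chosen $\mu_i^-$, so it suffices to bound $\sum_iJ_{i,p}(\mu_i^-)$ from below at each level. If $p\ge p^-$, the slope of $u_{i,p}$ is $1$ between $d_i(p)$ and $\mu_i^-$. Hence $J_{i,p}(\mu_i^-)=u_{i,p}(d_i(p))$.

Now let $p<p^-$. Put $r_i=d_i(p)-\mu_i^-\ge0$ and $\ell_i=u_{i,p}(d_i(p))-J_{i,p}(\mu_i^-)$. Then $0\le\ell_i\le r_i$ by (L1). If some $\ell_i$ is positive, (L1) and (L2) give

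$$\ell_i\le S(p)-\|\mathbf d_{-i}(p)\|-\mu_i^-=S(p)-\|\boldsymbol\mu^-\|-\sum_{j\ne i}r_j.$$

Thus in every case $\sum_j\ell_j\le S(p)-S^-(p)\le\varepsilon S(p)$. At these levels $\min\{D,S\}\ge S^-\ge S/2$.

Together with (L3), this gives $\sum_iJ_{i,p}(\mu_i^-)\ge(1-3\varepsilon)\min\{D(p),S(p)\}$ for all $p$. Integration completes the proof. ∎

### 5.3. Inverting the Removal of a User

In this subsection and the next, the supply is normalized to $N$. We use a large constant $K\ge1$, to be fixed below, and assume $N\ge6K+18$. Constants in $O(\cdot)$ do not depend on $K$, $N$ or the demands.

Fix a smooth convex function $\gamma$ with $\gamma=0$ on $(-\infty,0]$, $\dot\gamma=1$ on $[3,\infty)$, and $1/3\le\dot\gamma\le2/3$ on $[1/2,2]$. Define

$$a=N-3K,\qquad G(x)=K\gamma\Big(\frac{x-a}K\Big).$$

Then $G$ is $1$-Lipschitz, and $\ddot G=O(1/K)$ is a probability density on $[a,N]$. For $x\ge N$ we have $G(x)=x-a'$, for some $a'\in[a,N]$. The Fourier transform

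$$\rho(\omega)=\int\ddot G(x)e^{-\mathrm i\omega x}dx=e^{-\mathrm i\omega a}\,\widehat{\ddot\gamma}(K\omega)$$

satisfies $|\rho|\le1$ and $\int|\rho|=O(1/K)$.

Take $\mathbf z\in[0,N]^N$ with $\|\mathbf z\|\le4N$. Let $Z$ be a uniformly chosen coordinate of $\mathbf z$, so that $\mathbb EZ\le4$. Define the finite averages

$$M\psi(x)=\mathbb E\,\psi(x-Z),\qquad M^*\psi(x)=\mathbb E\,\psi(x+Z),$$

and put $\Delta=I-M$ and $\Delta^*=I-M^*$.

**Lemma 2.** *To each such $\mathbf z$ one can assign, symmetrically in the coordinates, a real function $f=f_{\mathbf z}$ with the following properties.*

1. *$Mf=(M^*)^2G$.*
2. *$\sup|f_{\mathbf z}-f_{\mathbf z'}|=O(\|\mathbf z-\mathbf z'\|/N)$ and $\sup|f-G|=O(1)$.*
3. *$\sup|\Delta f-\Delta G|=O(\beta/K)$, where $\beta=\mathbb E\min\{Z,K\}\le4$.*
4. *$f(x)=x-a'+3\,\mathbb EZ+O(1/N)$ for $x\ge3N$.*

**Proof.** Let $\varphi(\omega)=\mathbb Ee^{-\mathrm i\omega Z}$. This function is $4$-Lipschitz, and $|1-\varphi|\le\min\{2,4|\omega|\}$. For a continuous function $\Theta$ on the closed unit disc with $\Theta(\zeta)=O(|1-\zeta|^2)$, define the absolutely convergent integral

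$$[\Theta] (x)=-\frac1{2\pi}\int\Theta(\varphi(\omega))\,\frac{\rho(\omega)}{\omega^2}\,e^{\mathrm i\omega x}\,d\omega.$$

Then $M[\Theta]=[\zeta\Theta]$. If such a $\Theta$ is a polynomial in $\zeta$ and $\bar\zeta$, then

$$[\Theta]=\Theta(M,M^*)G. \tag{5}$$

Indeed, $\Theta(M,M^*)$ is a combination of products of at least two factors $\Delta$ or $\Delta^*$, so it annihilates affine functions. The right side of (5) is therefore smooth and compactly supported. Its second derivative has Fourier transform $\Theta(\varphi)\rho$, and inversion gives (5).

Let $\Psi(\zeta)=\bar\zeta^{\,2}/\zeta$, with $\Psi(0)=0$. Its derivatives with respect to $\zeta$ and $\bar\zeta$ have moduli $1$ and $2$, so $\Psi$ is $3$-Lipschitz. Subtracting its linear part at $\zeta=1$ leaves

$$Q(\zeta)=\Psi(\zeta)-1-(1-\zeta)+2(1-\bar\zeta).$$

The gradient of $Q$ is $O(|1-\zeta|)$ on the punctured disc. Hence

$$|Q(\zeta)-Q(\zeta')|=O\big(|\zeta-\zeta'|\,(|1-\zeta|+|1-\zeta'|)\big). \tag{6}$$

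We define

$$f=G+\Delta G-2\Delta^*G+[Q].$$

It is real, because $\varphi(-\omega)=\overline{\varphi(\omega)}$ and $Q(\bar\zeta)=\overline{Q(\zeta)}$.

*Property 1.* The function

$$\zeta Q=\bar\zeta^{\,2}-\zeta\big(1+(1-\zeta)-2(1-\bar\zeta)\big)$$

is a polynomial. Apply (5) to $M[Q]=[\zeta Q]$.

*Property 2.* Put $r=\|\mathbf z-\mathbf z'\|/N$. Replacing $\mathbf z$ by $\mathbf z'$ changes $\Delta G$ and $\Delta^*G$ by at most $r$, and changes $\varphi(\omega)$ by at most $r|\omega|$. By (6), it changes $[Q]$ by $O(r\int|\rho|)=O(r)$. The second bound follows because $f_{\mathbf 0}=G$.

*Property 3.* By (5), $\Delta f-\Delta G=[(1-\zeta)(\Psi-1)]$. Its modulus is at most

$$\frac3{2\pi}\int\frac{|1-\varphi|^2}{\omega^2}\,|\rho|\,d\omega.$$

Write

$$\frac{1-\varphi(\omega)}{\mathrm i\omega}=\int_0^\infty\Pr(Z>x)\,e^{-\mathrm i\omega x}dx=R_1(\omega)+R_2(\omega),$$

splitting the integral at $x=K$. Since $|R_1|\le\beta\le4$, we have $\int|R_1|^2|\rho|=O(\beta/K)$. By Plancherel's theorem,

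$$\int|R_2|^2|\rho|\le2\pi\int_K^\infty\Pr(Z>x)^2dx\le2\pi\Pr(Z>K)\,\mathbb EZ\le\frac{8\pi\beta}K.$$

*Property 4.* We have $Q=Q_0+\Psi\cdot(1-\zeta)^3$, where

$$Q_0=\bar\zeta^{\,2}\big(1+(1-\zeta)+(1-\zeta)^2\big)-1-(1-\zeta)+2(1-\bar\zeta).$$

The polynomial $Q_0$ vanishes to second order at $1$ and has degree two in $\zeta$. For $x\ge3N$, the value $Q_0(M,M^*)G(x)$ involves $G$ only on $[x-2N,\infty)$, where $G$ is affine. So this value is zero. Similarly, $(G+\Delta G-2\Delta^*G)(x)=x-a'+3\,\mathbb EZ$.

The remaining term is

$$-\frac1{2\pi}\int\frac{\Psi(\varphi)(1-\varphi)^3}{\omega^2}\;\widehat{\ddot\gamma}(K\omega)\,e^{\mathrm i\omega(x-a)}d\omega.$$

The fraction under the integral is $O(1)$. It is also $O(1)$-Lipschitz, because it is continuous, locally Lipschitz away from $0$, and has derivative of modulus at most

$$12\frac{|1-\varphi|^3}{\omega^2}+12\frac{|1-\varphi|^2}{\omega^2}+2\frac{|1-\varphi|^3}{|\omega|^3}=O(1)$$

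almost everywhere. Since $\widehat{\ddot\gamma}$ is a Schwartz function, the product of the fraction with $\widehat{\ddot\gamma}(K\omega)$ has total variation $O(1)$. Integration by parts bounds the term by $O(1/(x-a))=O(1/N)$. ∎

### 5.4. Construction of the Level Rule

For a capacity $\theta>0$ and a demand vector $\mathbf d$ with excess $\xi=(\|\mathbf d\|-\theta)_+$, let

$$F_\theta(\mathbf d)=\sum_j\min\{d_j,\xi\}-\xi.$$

This is the Clarke revenue for the valuations $\min\{q,d_j\}$. Indeed,

$$\sum_i\min\{d_i,(\theta-\|\mathbf d_{-i}\|)_+\}=\min\{\|\mathbf d\|,\theta\}-F_\theta(\mathbf d). \tag{7}$$

If $d_k$ is a largest coordinate, then

$$F_\theta(\mathbf d)=\begin{cases}\sum_{j\ne k}\min\{d_j,\xi\}&\text{if }d_k\ge\xi,\\ \theta&\text{if }d_k<\xi.\end{cases} \tag{8}$$

By (7) and (8), $0\le F_\theta\le\theta$.

Let $A\in[a-9,a-1]$ be the normalized reduced supply. Note that $A\ge N/2$. For $\mathbf d\in[0,N]^N$, put $\xi=(\|\mathbf d\|-A)_+$ and $\Phi(\mathbf d)=\sum_j\min\{d_j,\xi\}=F_A(\mathbf d)+\xi$. We shall use the inequality

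$$\min\{\Phi(\mathbf d),N\}\le2F_A(\mathbf d)+N-A. \tag{9}$$

In the first case of (8), it follows from $F_A\ge\min\{\xi,\|\mathbf d\|-d_k\}\ge\xi-(N-A)$. In the second case, it follows from $F_A=A\ge N/2$.

We first build a rule that is nearly balanced.

**Lemma 3.** *For a suitable absolute constant $K$, there are an absolute constant $c$ and a Borel function $\tilde u(y;\mathbf z)$ on $[0,\infty)\times[0,N]^{N-1}$, symmetric in $\mathbf z$, with the following properties for all $\mathbf d\in[0,N]^N$.*

1. *The function $\tilde u$ is non-decreasing and $1$-Lipschitz in $y$. It equals $y$ where $y+\|\mathbf z\|\le a$, and is constant in $y$ where $y+\|\mathbf z\|\ge N$.*
2. *If $\|\mathbf d\|\ge A$, then $\big|\sum_i\tilde u(d_i;\mathbf d_{-i})-A\big|\le c$.*
3. *For every $i$, $-c/N\le\tilde u(0;\mathbf d_{-i})\le c\,(F_A(\mathbf d)+1)/N$.*

**Proof.** Put $w=\|\mathbf z\|$ and $x=y+w$. If $w\le4N$, insert a zero for the missing user, and form $M$, $M^*$ and $f$ from the resulting vector. Define

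$$\begin{aligned}
u^0(y;\mathbf z)&=y-MG(x)+(1-1/N)\,G(w),\\
u^1(y;\mathbf z)&=y-Mf(x)+(1-1/N)\,f(w).
\end{aligned}$$

Let $\lambda$ equal $0$ below $a+K$, equal $1$ above $a+2K$, and be linear in between. Set

$$\tilde u=\begin{cases}(1-\lambda(x))\,u^0+\lambda(x)\,u^1&\text{if }w\le3N,\\ 1&\text{if }w>3N.\end{cases} \tag{10}$$

*Property 1.* Only the case $w\le3N$ needs an argument. By Lemma 2(1), the slopes of $u^0$ and $u^1$ are $1-M\dot G(x)$ and $1-(M^*)^2\dot G(x)$. Both lie in $[0,1]$. Moreover, $u^0=y$ for $x\le a$, and $u^1$ is constant for $x\ge N$.

For $x\in[a+K,a+2K]$, both slopes are within $O(1/K)$ of $1-\dot G(x)\in[1/3,2/3]$. The interpolation adds $(u^1-u^0)/K$ to the slope, and this is $O(1/K)$ by Lemma 2(2). For large $K$, the slope therefore stays in $[0,1]$.

*Property 2.* Write $D=\|\mathbf d\|$. If $D>4N$, every term equals $1$ and the sum is $N$. So let $A\le D\le4N$.

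For $3N<w\le4N$ we have $\lambda(x)=1$. Lemma 2(1) and 2(4) then give

$$\begin{aligned}
u^1&=y-\Big(x-a'+\frac{2w}N\Big)+\Big(1-\frac1N\Big)\Big(w-a'+\frac{3w}N\Big)+O(1/N)\\
&=\frac{a'}N+O(1/N)=1+O(K/N).
\end{aligned}$$

Hence we may use the first line of (10) for all users, with total error $O(K)$.

Next, in the term of user $i$, replace $M$, $M^*$ and $f$ by those formed from the whole vector $\mathbf d$. By Lemma 2(1), Lemma 2(2) and the Lipschitz property of $G$, this changes the term by $O(d_i/N)$. The total change is $O(1)$.

For the common operator $M$, every function $\psi$ satisfies $\sum_i\psi(D-d_i)=N\,M\psi(D)$. The terms $u^0$ therefore sum to

$$D-N\,MG(D)+(N-1)\,MG(D)=D-MG(D),$$

and the terms $u^1$ sum to $D-Mf(D)$. Both sums equal $D-G(D)+O(1)$, and $D-G(D)\in[A,N]$. All users have the same weight $\lambda(D)$, so Property 2 follows.

*Property 3.* Let $\mathbf z=\mathbf d_{-i}$. If $w>3N$, then $F_A(\mathbf d)=A$ by (8), and the claim is clear. Otherwise put $h^k=u^k(0;\mathbf z)$ for $k=0,1$. Since $G(x)=\int(x-\theta)_+\ddot G(\theta)\,d\theta$, we have

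$$h^0=\Delta G(w)-\frac{G(w)}N=\frac1N\int_a^NF_\theta(\mathbf z)\,\ddot G(\theta)\,d\theta\ \ge\ 0.$$

Here $F_\theta(\mathbf z)\le\min\{\Phi(\mathbf d),N\}$. So (9) gives $Nh^0\le2F_A(\mathbf d)+O(K)$, which settles the case $w\le a+K$.

Let $w>a+K$. The capacities $\theta\le a+K/2$ have mass at least $1/3$ under $\ddot G$, and for them the excess is at least $K/2$. By (8), for each of them either $F_\theta(\mathbf z)\ge(N\beta-K)/2$ or $F_\theta(\mathbf z)=\theta\ge N\beta/8$. Hence

$$h^0\ge\frac\beta{24}-\frac KN.$$

On the other hand, $h^1=\Delta f(w)-f(w)/N$. Lemma 2(2) and 2(3) give $|h^1-h^0|=O(\beta/K)+O(1/N)$. For large $K$, this is at most $h^0+O(K/N)$. Thus

$$-O(K/N)\le\tilde u(0;\mathbf z)\le2h^0+O(K/N).$$

Fixing $K$ and then $c$ completes the proof. ∎

Enlarge $c$ so that $c\ge N-A$ for every admissible $A$. This is possible because $N-A\le3K+9$. We now make the budget and participation constraints exact.

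**Lemma 4.** *There is a Borel function $u$ on $[0,\infty)\times[0,N]^{N-1}$, symmetric in $\mathbf z$, that satisfies (L1) and (L2) with $s=N$ and $s^-=A$. For $\mathbf d\in[0,N]^N$, the sum $\sum_iu(d_i;\mathbf d_{-i})$ equals $\|\mathbf d\|$ if $\|\mathbf d\|\le A$, and lies in $[A-O(1),A]$ otherwise.*

**Proof.** Write $\tilde u=V+h+b$, where

$$V(y;\mathbf z)=\min\{y,(A-\|\mathbf z\|)_+\},\qquad h(\mathbf z)=\tilde u(0;\mathbf z).$$

By Lemma 3(1), the remainder $b$ vanishes at $y=0$. Its slope lies in $[0,1]$ where $A<y+\|\mathbf z\|<N$, and is zero elsewhere. Let $B=2c^2$, and define

$$\eta(\mathbf z)=\min\Big\{1,\frac B{\sum_j\min\{z_j,1\}}\Big\},\qquad u=V+\Big(h-\frac BN\Big)_++(1-\eta)\,b,$$

with $\eta(\mathbf 0)=1$. Conditions (L1) and (L2) hold, and $u(d_i;\mathbf d_{-i})=d_i$ when $\|\mathbf d\|\le A$.

Now let $\xi=\|\mathbf d\|-A>0$. Put $F=F_A(\mathbf d)$ and $\nu=\sum_j\min\{d_j,1\}\ge1$, and write $V_i,h_i,b_i,\eta_i$ for the terms of user $i$. The denominator in $\eta_i$ lies in $[\nu-1,\nu]$, so

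$$\min\{1,B/\nu\}\le\eta_i\le(B+1)/\nu.$$

Also $0\le b_i\le\min\{d_i,\xi,c\}\le c\min\{d_i,1\}$. Passing from $\tilde u$ to $u$ therefore lowers the sum by at most $B+c(B+1)$. With Lemma 3(2), this proves the lower bound.

By (7), $\sum_iV_i=A-F$. For the upper bound we must therefore show that

$$\Sigma:=\sum_i\big((h_i-B/N)_++(1-\eta_i)\,b_i\big)\le F.$$

**Case $\xi\le1$.** Here $\|\mathbf d\|\le a$, so all $h_i$ vanish. Also $\sum_ib_i\le\Phi(\mathbf d)$ and $\Phi(\mathbf d)\ge\xi\nu$. Hence

$$\Sigma\le\big(1-\min\{1,B/\nu\}\big)\,\Phi(\mathbf d)\le\Phi(\mathbf d)-\xi=F.$$

**Case $\xi>1$.** Lemma 3(2) and 3(3) give $\sum_i((h_i)_++b_i)\le F+2c$. Put $\alpha=\min\{1,2c/(F+1)\}$. By Lemma 3(3), $\alpha h_i\le B/N$, so $(h_i-B/N)_+\le(1-\alpha)(h_i)_+$. By (9),

$$\nu\le\min\{\Phi(\mathbf d),N\}\le c(F+1),$$

so $\eta_i\ge\alpha$. Since $\alpha\ge2c/(F+2c)$, we conclude that $\Sigma\le(1-\alpha)(F+2c)\le F$. ∎

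**Proof of Proposition 2.** Let $L=3K+1$, and set $u_0=0$.

*Divisible energy.* Put $s^-=(1-L/N)s$. For $s>0$, apply Lemma 4 with $A=Ns^-/s=a-1$, and define

$$u_s(y;\mathbf z)=\frac sN\,u(y';\mathbf z'), \tag{11}$$

where a prime denotes the map $x\mapsto\min\{Nx/s,N\}$, applied to each coordinate. This truncation acts only when a single quantity already exceeds $s$. It therefore preserves (L1) and (L2), and it does not change $\min\{\|\mathbf d\|,s\}$ or $\min\{\|\mathbf d\|,s^-\}$. Lemma 4 gives (L3) with $\varepsilon=O(1/N)$.

*Indivisible blocks.* Let $m_0=\lfloor N/8\rfloor$, and put

$$s^-=\max\big\{\min\{s,m_0\},\ \lfloor(1-L/N)s\rfloor\big\}.$$

This is non-decreasing in $s$. It equals $s$ for $s\le m_0$, and for $s>m_0$ the rounding loses less than $1<8s/N$. So (L0) holds with $\varepsilon=(L+8)/N$.

If $s^->m_0$, then $A=Ns^-/s$ lies in $[a-9,a-1]$, and we use (11) again.

If $1\le m:=s^-\le m_0$, we use the following theorem of Guo and Conitzer [8]. For $m\le N-2$ identical units and non-increasing marginal values, there is a non-negative rebate $h$, a symmetric function of the other users' reports, such that the rebates sum to between $1-\ell$ and $1$ times the Clarke revenue, where

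$$\ell=\binom{N-1}m\Big/\sum_{j=m}^{N-1}\binom{N-1}j.$$

At least $N-2m$ terms of the denominator are as large as the numerator, so $\ell\le2/N$. Apply the theorem to the valuations $\min\{q,z_j\}$, and set

$$u_s(y;\mathbf z)=\min\{y,(m-\|\mathbf z\|)_+\}+h(\mathbf z).$$

Conditions (L1) and (L2) are immediate. The first term is the user's surplus in the Clarke mechanism, whose revenue is at most $\min\{\|\mathbf d\|,m\}$. So the sum in (L3) lies between $(1-2/N)\min\{\|\mathbf d\|,m\}$ and $\min\{\|\mathbf d\|,m\}$. This gives (L3) with $\varepsilon=(L+10)/N$. ∎

**Proof of Theorem 2.** Take $\kappa=3\kappa_0$. If $N<\kappa$ or $S\equiv0$, the mechanism that supplies and charges nothing suffices.

Otherwise, apply Proposition 1 to the level rule of Proposition 2. This gives strategy-proofness, individual rationality, the absence of a deficit, and the bound on the customer surplus. By construction $\mathbf q\le\boldsymbol\mu$. Finally,

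$$\sum_it_i-C(\|\mathbf q\|)\le W^*-\sum_iU_i\le\frac\kappa N\,W^*.\qquad∎$$

## References

[1] C. Barreto, E. Mojica-Nava, N. Quijano, Incentive mechanisms to prevent efficiency loss of non-profit utilities, International Journal of Electrical Power and Energy Systems (2019).

[2] H. Moulin, An efficient and almost budget balanced cost sharing method, Games and Economic Behavior 70 (2010) 107–131.

[3] M. Egozcue, Efficiency and fairness in cost sharing: resolving Moulin's conjectures, arXiv:2612.26455 (2026).

[4] H. Moulin, S. Shenker, Serial cost sharing, Econometrica 60 (1992) 1009–1037.

[5] H. Moulin, The price of anarchy of serial, average and incremental cost sharing, Economic Theory 36 (2008) 379–405.

[6] M. J. Bailey, The demand revealing process: to distribute the surplus, Public Choice 91 (1997) 107–126.

[7] R. Cavallo, Optimal decision-making with minimal waste: strategyproof redistribution of VCG payments, in: Proceedings of AAMAS, 2006, pp. 882–889.

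[8] M. Guo, V. Conitzer, Worst-case optimal redistribution of VCG payments in multi-unit auctions, Games and Economic Behavior 67 (2009) 69–98.

[9] H. Moulin, Almost budget-balanced VCG mechanisms to assign multiple objects, Journal of Economic Theory 144 (2009) 96–119.

[10] A. K. Chorppath, S. Bhashyam, R. Sundaresan, Almost budget-balanced mechanisms for allocation of divisible resources, in: Proceedings of the Allerton Conference, 2009.

[11] A. Mackenzie, C. Trudeau, Endogenous shareholding auctions, arXiv:2607.02457 (2026).

[12] J. Green, J.-J. Laffont, Incentives in Public Decision-Making, North-Holland, 1979.

[13] B. Faltings, A budget-balanced, incentive-compatible scheme for social choice, in: Agent-Mediated Electronic Commerce VI, Springer, 2005, pp. 30–43.

[14] M. Guo, V. Conitzer, Better redistribution with inefficient allocation in multi-unit auctions, Artificial Intelligence 216 (2014) 287–308.

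[15] G. de Clippel, V. Naroditskiy, M. Polukarov, A. Greenwald, N. R. Jennings, Destroy to save, Games and Economic Behavior 86 (2014) 392–404.

[16] L. M. Ausubel, An efficient ascending-bid auction for multiple objects, American Economic Review 94 (2004) 1452–1475.

[17] V. Naroditskiy, M. Guo, L. Dufton, M. Polukarov, N. R. Jennings, Redistribution of VCG payments in public project problems, in: Proceedings of WINE, 2012.

[18] M. Guo, Asymptotically optimal public project redistribution without bounded precision: a complex-analytic proof, arXiv:2610.10995 (2026).
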